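\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}
\title{Hierarchical Inference with Varying Offloading Costs: Missing Feedback Is Almost Free on Every Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hierarchical Inference (HI), an edge device either accepts the output of a small local model or pays to offload the sample. It learns whether the local model was right only when it offloads. Existing regret bounds compare the device with a fixed confidence threshold. When the offloading cost varies and is known at decision time, the natural benchmark is a \emph{threshold curve}, which sets a threshold for each cost. Against this benchmark, standard methods give regret about $n^{2/3}$ on $n$ samples even for i.i.d.\ costs, whereas full feedback permits about $n^{1/2}$. We close this gap on every individual sequence. For confidences and costs of polynomial precision, our algorithm has regret $\Gamma n^{o(1)}$, where $\Gamma$ is an explicit statistic of the sequence. If costs are bounded away from $0$ and $1$, regret $\Omega(\Gamma)$ is unavoidable even with full feedback and advance knowledge of all confidences and costs. The algorithm needs no statistical assumption, does not know $\Gamma$, and takes $n^{o(1)}$ time per sample. The result follows from a general theorem on adversarial contextual bandits in fixed dimension: one algorithm has regret $n^{o(1)}\sum_k\sqrt{n_k}$ against every decision tree simultaneously, where $n_k$ is the number of samples in leaf $k$. Finally, if the local model's errors may react to past decisions, regret $\Omega(n^{2/3})$ is unavoidable on a sequence with $\Gamma=\sqrt n$.
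\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensors} and phones can run a small machine learning model (S-ML), while a much more accurate large model (L-ML) runs on an edge server. In Hierarchical Inference (HI), the Edge Device (ED) first runs the S-ML and reads its confidence $p_t$. It then either accepts the result, at cost $1$ if the result is wrong, or offloads the sample at cost $\beta$.

Moothedath, Champati and Gross~\cite{mcg} posed this choice as an online learning problem on an arbitrary sequence of $n$ samples. They distinguished \emph{full feedback} from the realistic \emph{no-local feedback}, where accepting reveals nothing. Against the best fixed threshold on $p_t$, they obtained regret of order $n^{1/2}$ and $n^{2/3}$ respectively, up to logarithmic factors in the precision of the confidences. They also noted that their analysis extends to a varying cost $\beta_t$, with the benchmark still a single threshold.

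A device that can measure its channel should do better than that, by offloading more readily when offloading is cheap. Suppose that all confidences are equal, the S-ML errs with probability $1/2$, and the cost alternates between $1/4$ and $3/4$. Every fixed threshold has expected cost $n/2$, while offloading only in the cheap rounds costs $3n/8$. We therefore compare with all rules of the form
\begin{equation}\label{eq:curve}
\text{offload if and only if } p_t<\theta(\beta_t),
\end{equation}
where $\theta$ is a non-increasing function, called a \emph{threshold curve}.

For one threshold, known bandit algorithms already remove the gap between $n^{1/2}$ and $n^{2/3}$~\cite{exp4,raman}. Curves form a far larger class, and for them the gap returns. A good curve may owe its advantage to many small groups of samples, and the ED cannot afford to test every such group. We ask whether the missing feedback really has a polynomial price. It does not, on any sequence. Our results are the following.
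\begin{itemize}
\item We define a statistic $\Gamma\in[\sqrt n,n]$ of the pairs $(p_t,\beta_t)$. It determines the optimal full-feedback regret for that sequence up to logarithmic factors (Theorem~\ref{thm:full}).
\item We give an algorithm for no-local feedback, HIL-P (HI Learning with Probes). Against every decision tree on a fixed number of scores, its regret is $n^{o(1)}\sum_k\sqrt{n_k}$, where $n_k$ counts the samples in leaf $k$ (Theorem~\ref{thm:tree}). The sum is what the ED would pay if it were told the splits and ran a separate learner in each leaf.
\item We deduce regret $\Gamma n^{o(1)}$ against the best threshold curve (Theorem~\ref{thm:curve}). For i.i.d.\ costs and arbitrary confidences and errors, this is $n^{1/2+o(1)}$.
\item If errors can react to past decisions, then $n^{2/3}$ is unavoidable even when $\Gamma=\sqrt n$ (Theorem~\ref{thm:react}). The usual analysis of importance-weighted exponential weights tolerates such reactions, so it cannot prove Theorem~\ref{thm:curve}.
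\end{itemize}
The results are asymptotic. The $n^{o(1)}$ factor is large at practical horizons, and we report no experiments.

Sections~\ref{sec:related}--\ref{sec:prelim} give earlier work, the model and a geometric lemma. Sections~\ref{sec:full} and~\ref{sec:nolocal} treat the two feedback settings. Section~\ref{sec:impl} bounds the running time, Section~\ref{sec:cases} evaluates the bounds on particular streams, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}
\textbf{\textit{Learning for HI:}} Work following~\cite{mcg} has studied the dependence on precision~\cite{alatat}, offloading constraints~\cite{beytur}, and several layers of servers~\cite{multilayer}. Chattopadhyay et al.~\cite{lcb} obtain logarithmic regret against a static threshold when errors are stochastic and accuracy increases with confidence. We assume no relation between errors and confidence, and our benchmark responds to the current cost.

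\textbf{\textit{Apple Tasting:}} No-local feedback is the apple tasting model of~\cite{apple}. For a finite class $F$, variants of EXP4 achieve regret $O(\sqrt{n\ln|F|})$~\cite{exp4,raman}. Our basic component is a probe that starts at a random time and stops once it has lost one unit. Such probes, and their analysis through starting times at which a probe would never fail, appear for fixed actions in Cesa-Bianchi et al.~\cite{probing}.

\textbf{\textit{Large Classes of Rules:}} With full feedback, competing with decision trees is classical~\cite{pruning,specialists}. With partial feedback, there are results for Lipschitz policies under regularity conditions on the losses~\cite{chaining}, and for smooth stochastic rewards~\cite{perchet}. The adversarial margin bounds of~\cite{foster} are polynomially weaker than their full-information counterparts for nonparametric classes.

\textbf{\textit{Adapting to the Comparator:}} Marinov and Zimmert~\cite{marinov} proved that a contextual bandit algorithm cannot in general adapt to the complexity of its comparator. Against an adaptive adversary, it cannot even adapt to the number $S$ of switches between arms. The closest positive result is due to Zhang~\cite{zhang}. For a fixed number of arms and an oblivious adversary, it gives regret $\tilde O(\sqrt{(S+1)n})$ for all $S$ at once, using subroutines on dyadic intervals with randomised learning rates. Randomised testing at many scales also appears in non-stationary stochastic bandits~\cite{ago,suk}. We borrow that idea, and we combine weak improvements as in online boosting~\cite{boost}. Our new ingredient is a hierarchy in which gains found at one scale pay for exploration at the next. It handles contexts and gives a bound in terms of the \emph{sizes} of the leaves. As explained in Section~\ref{sec:prelim}, a bound in terms of their number would not suffice.

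\section{System Model and Problem Statement}\label{sec:model}
In round $t=1,\dots,n$, with $n\ge3$ known, the ED observes the offloading cost $\beta_t\in[0,1]$ and a vector of scores $x_t\in[0,1]^d$. Our main case is $d=2$ and $x_t=(p_t,\beta_t)$. The label $Y_t$ equals $1$ if the S-ML is wrong and $0$ otherwise. The L-ML is treated as the ground truth. As in~\cite{mcg}, the whole sequence is arbitrary but does not depend on the ED's random choices.

The ED knows a number $\lambda\in(0,1]$ such that distinct values of any one score differ by at least $\lambda$. This plays the role of $\lambda_{\min}$ in~\cite{mcg}. Without it, even one threshold cannot be learned with full feedback~\cite{bps}. Replacing each score $y$ by $\lfloor y/\lambda\rfloor$ preserves all comparisons between samples. We may thus regard $x_t$ as a point of the grid $\{0,\dots,2^b-1\}^d$, and we write
\[
b=\lceil\log_2(1+1/\lambda)\rceil,\qquad \ell=b+\ln n .
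\]
\emph{Polynomial precision} means $1/\lambda\le n^{O(1)}$.

\subsection*{System Costs and Feedback Settings}
The ED chooses $a_t=1$ (offload) or $a_t=0$ (accept). The costs are $c_t(1)=\beta_t$ and $c_t(0)=Y_t$. With full feedback, it then sees $Y_t$. With no-local feedback, it sees $Y_t$ only if $a_t=1$. Define the \emph{gains}
\[
g_t(1)=Y_t,\qquad g_t(0)=\beta_t .
\]
Then $c_t(a)=Y_t+\beta_t-g_t(a)$, and the ED always observes the gain of its own action.

\subsection*{Problem Statement}
The regret against a rule $f$, which maps scores to actions, is
\[
R_n(f)=\E\sum_{t=1}^n\big[g_t(f(x_t))-g_t(a_t)\big].
\]
This equals the ED's expected cost minus the cost of $f$. For $x_t=(p_t,\beta_t)$, we seek to minimise $R_n$, the maximum of $R_n(f)$ over all rules~\eqref{eq:curve}.

Two quantities govern the answer. A \emph{staircase} is a sequence of rectangles $I_k\times J_k$ in the $(p,\beta)$ plane, with disjoint intervals $I_1<I_2<\cdots$ and $J_1>J_2>\cdots$. If $n_k$ samples fall in the $k$th rectangle, set
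\[
\Gamma=\max_{\text{staircases}}\ \sum_k\sqrt{n_k}.
\]
A \emph{decision tree} repeatedly splits a box by comparing one score with a constant, and assigns an action to each leaf. For any $d$ and any rule $f$, set
\[
W(f)=\min\ \sum_{\text{leaves }k}\sqrt{n_k},
\]
where $n_k$ counts the samples in leaf $k$, and the minimum is over trees that agree with $f$ on $x_1,\dots,x_n$. Both $\Gamma$ and $W(f)$ lie in $[\sqrt n,n]$. The letter $C$ denotes universal constants.

\section{Background and Preliminary Analysis}\label{sec:prelim}
\paragraph*{Learning Problems} Suppose the samples are evenly spread over the unit square. Rounding the cost to $K$ levels loses about $n/K$, and EXP4 over the rounded curves loses about $\sqrt{nKb}$. The best $K$ gives roughly $n^{2/3}$.

The loss comes from treating all details of the curve alike. A diagonal curve has a tree with about $2^k$ leaves of $n/4^k$ samples each, for every $k\le\log_4n$. A bound of the form $\sqrt{n\times\text{(number of leaves)}}$ gives $n^{3/4}$, or $n^{2/3}$ after the best truncation. In contrast, $W(f)=O(\sqrt n\ln n)$.

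\paragraph*{Preliminary Analysis} The following lemma extends the last observation to every sequence and every curve.

\begin{lemma}\label{lem:geom}
Every rule $f$ of the form~\eqref{eq:curve} satisfies $W(f)\le\sqrt6\,(1+\log_2n)\,\Gamma$.
\end{lemma}
\begin{proof}
Draw the grid points as unit squares. The offloaded samples are those below some lattice path that goes from the top left corner to the bottom right corner by steps right and down. The \emph{box} of a subpath is the rectangle spanned by its endpoints. The boxes of subpaths with no common step form a staircase.

Start with the whole path. Given a subpath $\pi$ whose box holds $m\ge1$ samples, let $\pi'$ be its longest prefix whose box holds at most $m/2$. Let $e$ be the next step and $\pi''$ the remainder. The box of $\pi'e$ holds more than $m/2$ samples, so that of $\pi''$ holds fewer than $m/2$.

Cut the box of $\pi$ into the vertical strips spanned by $\pi'$, $e$ and $\pi''$. In each strip, the part below the box of the subpath is offloaded and the part above it is accepted. These parts give at most six leaves, which contribute at most $\sqrt{6m}$. The box of $e$ contains no squares. Recurse on $\pi'$ and $\pi''$, stopping at boxes without samples.

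There are at most $1+\log_2n$ generations. Each generation is a staircase, so it contributes at most $\sqrt6\,\Gamma$.
\end{proof}

A \emph{dyadic box} is a product of $d$ grid intervals of the form $[k2^i,(k+1)2^i)$. Each grid point lies in $(b+1)^d$ dyadic boxes. Each box is a disjoint union of at most $(2b)^d$ dyadic boxes.

\section{Full Feedback}\label{sec:full}
We first determine what full feedback allows on a given sequence of confidences and costs.

\begin{theorem}\label{thm:full}
Fix any sequence $(p_t,\beta_t)_{t\le n}$.
\begin{enumerate}
\item[(a)] Suppose all $\beta_t$ lie in $[\eta,1-\eta]$. Every algorithm has $R_n\ge\eta\Gamma/\sqrt8$ for some labels, even if it has full feedback and knows the sequence in advance.
\item[(b)] With full feedback, an algorithm that knows only $n$ and $\lambda$ has $R_n\le C\ell^{5/2}\Gamma$ for all labels.
\end{enumerate}
\end{theorem}
\begin{proof}
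See Appendix~\ref{app:full}.
\end{proof}

\section{No-Local Feedback}\label{sec:nolocal}
HIL-P maintains a stack of \emph{layers}, each of which tries to improve the actions proposed by the layer below. A layer does this with \emph{probes}. A probe tries one action on one set of samples until it has either lost one unit or won a large prize.

The difficulty is to decide where to start probes. We arrange them in a hierarchy of \emph{cells}. A cell that has collected enough prizes becomes \emph{active} and starts more probes among its descendants, at a cost that those prizes cover. It spreads this effort unevenly, using heavy-tailed multipliers that are drawn once and never redrawn. Thus a few descendants are tested intensively. If many descendants each hide a modest gain, one of them is likely to be found, and its prize then pays for testing its neighbours.

\emph{Parameters.} Fix a depth $D\in\{1,\dots,n\}$ and set
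\begin{align*}
s_j&=n^{1-j/D}, & L&=1+\lceil5\ln n\rceil,\\
h_j&=\lceil2DL^D\sqrt{s_j}\,\rceil, & Q&=4(b+1)^{dD},\\
\omega&=1/(8Q), & M&=\lceil16Q\ln n\rceil .
\end{align*}
Let $\gamma_i=\gamma_0(1+\omega)^i$, with $\gamma_0$ chosen so that $2\sum_{i=1}^M\gamma_i=1$. Since $(1+\omega)^M\ge n$, we have $\gamma_0\le1/n$.

\emph{Cells and probes.} The root is a cell of depth $0$, and it \emph{receives} every round. A cell $v$ of depth $j$ has the following children of depth $j+1$, for each dyadic box $B$.
\begin{itemize}
\item For each action $a$, a probe $(v,B,a)$ with prize $h_j$. It receives the rounds $t$ received by $v$ for which $x_t\in B$.
\item If $j\le D-2$, a cell $(v,B)$. It receives only the first $\lfloor s_{j+1}\rfloor$ such rounds.
\end{itemize}
Probes have no children. A cell of depth $j$ receives at most $s_j$ rounds, and each round is received by at most $Q$ probes.

\emph{State of a layer.} Each of the $M$ layers has its own copy of the following data. A probe is either idle, as it is initially, or running with an integer balance. A cell has a credit, initially zero. The root is always active. Any other cell of depth $j$ is active once its credit is at least $h_j$.

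For every cell $v$ and strict descendant $w$ there is an independent multiplier $m_{v,w}\ge1$, with $1/m_{v,w}$ uniform on $\{1/n,2/n,\dots,1\}$. Note that $\E m_{v,w}\le1+\ln n\le L$. If $v$ has depth $j$, the \emph{rate} that it offers to $w$ is
\begin{equation}\label{eq:rate}
r_{v,w}=\frac1{\sqrt{s_j}}\prod_u m_{v,u},
\end{equation}
where $u$ ranges over the path from $v$ to $w$, excluding $v$ and including $w$. Algorithm~\ref{alg:p} gives the full procedure.

\begin{algorithm}[t]
\caption{HIL-P, round $t$}\label{alg:p}
\begin{algorithmic}[1]
\STATE Observe $x_t$ and $\beta_t$. Set $a_t^0=0$.
\FOR{layer $i=1,\dots,M$}
\STATE Select a probe $e_t^i$. Each probe receiving round $t$ has probability $1/Q$; with the remaining probability none is selected.
\STATE Draw $\xi_t^i$ uniformly from $[0,1]$. The selected probe is \emph{on} if it is running, or if $\xi_t^i\le r_{v,e_t^i}$ for some active ancestor $v$.
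\STATE Let $a_t^i$ be the action of $e_t^i$ if it is on, and $a_t^{i-1}$ otherwise.
\ENDFOR
\STATE Draw $(i_t,\sigma_t)$, giving probability $\gamma_i$ to each of $(i,+1)$ and $(i,-1)$ for $i=1,\dots,M$.
\STATE Play $a_t=a_t^{i_t}$ if $\sigma_t=+1$, and $a_t=a_t^{i_t-1}$ otherwise.
\STATE Observe $g_t(a_t)$ and draw $V_t$ uniformly from $[0,1]$.
\IF{the selected probe of layer $i_t$ is on}
\STATE If it is idle, start it with balance $0$.
\STATE Add $\sigma_t\mathbf 1\{V_t<g_t(a_t)\}$ to its balance.
\STATE If the balance is $-1$, make the probe idle.
\STATE If the balance equals its prize, make it idle and add the prize to the credit of each of its ancestors in layer $i_t$.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For every sequence and every rule $f$, HIL-P satisfies
\[
R_n(f)\le n^{1/(2D)}\,\ell^{\,CdD}\;W(f).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:tree}.
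\end{proof}

Choosing $D$ to balance the two factors gives the main result.

\begin{theorem}\label{thm:curve}
With $D=\lceil\sqrt{\ln n/(d\ln\ell)}\,\rceil$, HIL-P satisfies
\begin{equation}\label{eq:tuned}
R_n(f)\le W(f)\,\exp\big(C\sqrt{d\ln n\ln\ell}\big)
\end{equation}
for every sequence and every rule $f$. Against threshold curves,
\[
R_n\le\Gamma\,\exp\big(C\sqrt{\ln n\ln\ell}\big).
\]
For polynomial precision, this is $\Gamma n^{o(1)}$.
\end{theorem}
\begin{proof}
If $d\ln\ell>\ln n$, both bounds follow from $R_n(f)\le n$. Otherwise $D\le2\sqrt{\ln n/(d\ln\ell)}$, and Theorem~\ref{thm:tree} gives~\eqref{eq:tuned}. For curves, apply Lemma~\ref{lem:geom} and absorb its logarithmic factor into the exponential.
\end{proof}

Together with Theorem~\ref{thm:full}(a), this shows that full feedback and advance knowledge of the scores are jointly worth at most a factor $n^{o(1)}$. The comparison holds separately for each score sequence with costs bounded away from $0$ and $1$, in the worst case over labels.

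The proof uses the fact that the labels cannot depend on the multipliers. Some such assumption is necessary. Call the labels \emph{reactive} if $Y_t$ may depend on $a_1,\dots,a_{t-1}$ and on private randomness.

\begin{theorem}\label{thm:react}
Let $n=N^3$. There is a sequence $(p_t,\beta_t)$ with $\Gamma=\sqrt n$, $\lambda=1/(12N^2)$ and $\beta_t\in[2/3,3/4]$ that has the following property. For every algorithm with no-local feedback, there are reactive labels and a fixed rule $f$ of the form~\eqref{eq:curve} with $R_n(f)\ge n^{2/3}/96$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:react}.
\end{proof}

\paragraph*{\textbf{Remarks}}
\begin{enumerate}
\item The proof of Theorem~\ref{thm:tree} uses only that gains lie in $[0,1]$ and that the gain of the chosen action is observed. It therefore applies to oblivious adversarial contextual bandits with $A$ actions. One takes $Q=2A(b+1)^{dD}$, and the bound is multiplied by $A^2$.
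\item For a constant cost and a single threshold, the known $O(\sqrt{nb})$ bound~\cite{exp4,raman} is sharper than ours.
\end{enumerate}

\section{Algorithm Implementation and Computational Complexity}\label{sec:impl}
HIL-P never enumerates curves or trees. Cells, probes and multipliers are kept in dictionaries and created when first needed. In each round, the ED lists the at most $Q$ probes that receive the round and updates the round counters of their ancestors. Each layer then examines one probe, which involves at most $D$ ancestors and $D^2$ multipliers. This proves the following.

\begin{proposition}
HIL-P uses $O(Q+MD^2)=\ell^{O(dD)}$ arithmetic and dictionary operations per round, and stores at most $n\,\ell^{O(dD)}$ numbers.
\end{proposition}

For fixed $d$ and polynomial precision, the choice in Theorem~\ref{thm:curve} gives $n^{o(1)}$ time per sample. For any fixed $\epsilon>0$, a constant $D$ gives regret $O(\Gamma n^{\epsilon})$ against curves with polylogarithmic time per sample.

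\section{Results for Particular Streams}\label{sec:cases}
In this section, $d$ is fixed and the precision is polynomial. The first case covers arbitrary data sent over an i.i.d.\ channel, and also a shuffled dataset sent over an arbitrary channel.

\begin{corollary}
Suppose $(p_t)$ and $(\beta_t)$ are independent and one of them is exchangeable. Then $\E\Gamma=O(\sqrt{n\ln n})$, and so $\E R_n\le n^{1/2+o(1)}$. The labels may depend arbitrarily on both sequences.
\end{corollary}
\begin{proof}
After conditioning, the confidences and costs are paired by a uniform permutation. Suppose $I$ contains $y$ confidences and $J$ contains $y'$ costs. The number $X$ of samples in $I\times J$ is hypergeometric, so $\E e^X\le\exp((e-1)yy'/n)$ by comparison with the binomial law~\cite{hoeffding}. There are at most $n^4$ relevant rectangles. With probability at least $1-1/n$, all satisfy $X\le2yy'/n+5\ln n$.

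On that event, the Cauchy--Schwarz inequality gives $\Gamma\le\sqrt{2n}+K\sqrt{5\ln n}$, where $K$ is the largest number of non-empty rectangles in a staircase. Finally, $\Prob(K\ge k)\le\binom nk/k!\le(e^2n/k^2)^k$, so $\E K=O(\sqrt n)$.
\end{proof}

The best curve may also change over time.

\begin{corollary}
Run HIL-P with $t/n$ as a third score. Consider any division of time into consecutive phases, with a separate curve in each. The regret against this sequence of curves is at most $n^{o(1)}\sum_k\Gamma_k$, where $\Gamma_k$ is the statistic of phase $k$. For a constant cost, this is $n^{o(1)}\sum_k\sqrt{n_k}$, where $n_k$ is the length of phase $k$.
\end{corollary}
\begin{proof}
Split on time first, apply Lemma~\ref{lem:geom} within each phase, and use~\eqref{eq:tuned}.
\end{proof}

With more scores, call a rule \emph{monotone} if lowering a score never changes offloading into accepting.

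\begin{corollary}
Let $d\ge2$ and $k=\lceil(\log_2n)/d\rceil$. Suppose each dyadic subcube of $[0,1]^d$ of side $2^{-k}$ holds at most $H=n^{o(1)}$ samples, arriving in any order. Then $R_n(f)\le n^{1-1/d+o(1)}$ for every monotone rule $f$.
\end{corollary}
\begin{proof}
Subdivide each cube on which $f$ is not constant, down to side $2^{-k}$. Among cubes of side $2^{-i}$, each diagonal in direction $(1,\dots,1)$ contains at most one such cube. There are thus at most $d2^{i(d-1)}$ of them. For $i<k$, the leaves directly below one of them contribute at most $(2^dH2^{(k-i)d})^{1/2}$. For $i=k$, separating the distinct samples of a cube contributes at most $H$. Summing gives $W(f)=O(Hn^{1-1/d}\ln n)$.
\end{proof}

This exponent is optimal even with full feedback. A regular grid of $n$ samples contains $\Omega(n^{1-1/d})$ mutually incomparable points, and the argument of Theorem~\ref{thm:full}(a) applies to them.

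\section{Conclusion}\label{sec:concl}
For learning a cost-dependent offloading threshold, the statistic $\Gamma$ determines the optimal regret on each sequence up to a factor $n^{o(1)}$, with or without local feedback. The underlying result is that a bandit learner can compete with every low-dimensional decision tree almost as well as if it knew the splits.

We do not know whether the $n^{o(1)}$ factor can be made polylogarithmic, which would be a first step towards a practical algorithm. We also do not know whether optimality on every sequence extends to monotone rules on three or more scores.

\appendices
\section{Proof of Theorem~\ref{thm:full}}\label{app:full}
(a) Draw the $Y_t$ independently with $\Prob(Y_t=1)=\beta_t$. Offloading in round $t$ saves $Y_t-\beta_t$, so every algorithm saves zero in expectation.

Take a staircase attaining $\Gamma$, and let $T_k$ be the sum of $Y_t-\beta_t$ over its $k$th rectangle. Let $f$ offload every point that is coordinatewise at most some sample in a rectangle with $T_k>0$. On the samples, this is a rule of the form~\eqref{eq:curve}. It offloads no sample in the other rectangles of the staircase. Labels outside the staircase are independent of $f$. Hence $f$ saves $\sum_k\E\max(T_k,0)$ in expectation.

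Let $\varepsilon_t$ be independent uniform signs. The variable $\eta\varepsilon_t$ has mean zero and lies between the two values of $Y_t-\beta_t$. Replacing $Y_t-\beta_t$ by $\eta\varepsilon_t$ therefore cannot increase the expectation of a convex function. Khintchine's inequality $\E|\sum_{t\le m}\varepsilon_t|\ge\sqrt{m/2}$~\cite{szarek} now gives $\E\max(T_k,0)\ge\eta\sqrt{n_k/8}$. Some fixed labelling has regret at least the average.

(b) We use the following result on specialists, which are experts that advise only in some rounds~\cite{specialists,anh}. With $K$ specialists and losses in $[0,1]$, there is an algorithm whose regret against each specialist, over the $m$ rounds in which it advises, is $O(\sqrt{m\ln(Kn)})$.

Take one specialist for each dyadic box and action, so that $\ln(Kn)=O(\ell)$. A leaf with $n_k$ samples splits into at most $4b^2$ dyadic boxes, and so contributes $O(b\sqrt{n_k\ell})$. Sum over the leaves and apply Lemma~\ref{lem:geom}. \hfill$\square$

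\section{Proof of Theorem~\ref{thm:tree}}\label{app:tree}
Fix the sequence and the rule $f$. We first describe $f$ by cells and probes. We then show that each layer removes a fixed fraction of the regret of the layer below, up to an additive error.

\textbf{Step 1: A cover of $f$.} A \emph{cover} is a subtree $\cC$ of the hierarchy, containing the root, with three properties:
\begin{enumerate}
\item[(i)] every member receives at least one round;
\item[(ii)] the rounds received by each cell of $\cC$ are partitioned among its children in $\cC$;
\item[(iii)] each probe of $\cC$ has action $f(x_t)$ in every round $t$ that it receives.
\end{enumerate}
Thus every round is received by exactly one probe of $\cC$, and the number $N_j$ of members of depth $j$ is at most $n$. Define
\[
\|\cC\|=\sum_{j=1}^DN_j\sqrt{s_{j-1}}\ \ge\sqrt n .
\]
We claim that, with $\kappa=2d(2b)^d$, some cover satisfies
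\begin{equation}\label{eq:cover}
\|\cC\|\le5D(1+\log_2n)\,\kappa^D\,n^{1/(2D)}\,W(f).
\end{equation}

Take a decision tree attaining $W(f)$. We rebalance it using differences of boxes, as in~\cite{bbd}. A \emph{piece} is the box of a tree node, possibly with the box of one descendant removed. A piece is a union of leaves. It is also a disjoint union of at most $2d$ boxes, and hence of at most $\kappa$ dyadic boxes. Fix one such decomposition of each piece.

A piece $Z$ with $m\ge1$ samples can be split into at most five pieces, each of which is a leaf or has at most $m/2$ samples. If $Z$ is the box of a node, put $H=Z$. Otherwise, $Z$ is the union of the subtrees hanging off a path. Choose one of them, $H$, so that those above it hold at most $m/2$ samples in total, and so do those below it. These two unions are pieces or empty. If $H$ holds more than $m/2$ samples, let $H'$ be the deepest node in it that does. Split $H$ into $H\setminus H'$ and the two children of $H'$, or into $H\setminus H'$ and $H'$ if $H'$ is a leaf.

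Apply this splitting recursively, starting from the whole grid. Let $\Pi_j$ be the partition obtained by stopping at leaves and at pieces with at most $s_j$ samples. Then $\Pi_0$ is trivial and $\Pi_j$ refines $\Pi_{j-1}$.

Each piece split in forming $\Pi_j$ has more than $s_j$ samples, so its leaves contribute more than $\sqrt{s_j}$ to $W(f)$. The pieces of one generation are disjoint, and there are at most $1+\log_2n$ generations. Since $W(f)\ge\sqrt{s_j}$,
\[
|\Pi_j|\le5(1+\log_2n)\,W(f)/\sqrt{s_j}.
\]

Associate the root with the whole grid. Suppose a cell $v$ of depth $j-1$ is associated with $Z\in\Pi_{j-1}$. Consider each piece $Z'\subseteq Z$ of $\Pi_j$, and each dyadic box $B$ of $Z'$ that contains a sample received by $v$.
\begin{itemize}
\item If $Z'$ is a leaf or $j=D$, then $f$ takes a single value $a$ on the samples in $Z'$, because $s_D=1$. Add the probe $(v,B,a)$.
\item Otherwise add the cell $(v,B)$ and associate it with $Z'$. As $Z'$ has at most $s_j$ samples, the cell's limit excludes no round.
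\end{itemize}
The result is a cover. A member of depth $j$ is determined by its piece in $\Pi_j$ and by $j$ choices of a dyadic box, so $N_j\le\kappa^j|\Pi_j|$. This proves~\eqref{eq:cover}.

\textbf{Step 2: Prizes pay for exploration.} Let
\[
R^i=\E\sum_t\big[g_t(f(x_t))-g_t(a_t^i)\big]
\]
be the regret of the proposals of layer $i$. Fix $i\ge1$ until Step 5. Call round $t$ a \emph{trial} of probe $e$ if $i_t=i$ and $e_t^i=e$. If $e$ has action $a$, the \emph{outcome} of the trial is
\[
z_t=\begin{cases}\mathbf 1\{V_t<g_t(a)\}&\text{if }\sigma_t=+1,\\
-\mathbf 1\{V_t<g_t(a_t^{i-1})\}&\text{if }\sigma_t=-1.\end{cases}
\]
This is defined whether or not $e$ is on. When $e$ is on, $z_t$ is exactly the amount added to its balance.

The variables $(i_t,\sigma_t,V_t)$ are drawn after the proposals. Therefore the expected sum of $z_t$ over trials in which the probe is on equals
\[
\gamma_i\sum_t\E[g_t(a_t^i)-g_t(a_t^{i-1})]=\gamma_i(R^{i-1}-R^i).
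\]
Let $P$ be the total value of the prizes won in layer $i$, and $S$ the number of starts. Each run ends with balance $-1$, ends with a prize, or is unfinished with a non-negative balance. Hence
\begin{equation}\label{eq:balance}
\gamma_i(R^{i-1}-R^i)\ge\E P-\E S .
\end{equation}

Charge each start to an active ancestor $v$ whose rate caused it. The multipliers $m_{v,\cdot}$ are not used before $v$ is active, so its activation time is independent of them. If $v$ has depth $j$, then $\E r_{v,e}\le L^D/\sqrt{s_j}$ by~\eqref{eq:rate}. The cell receives at most $s_j$ rounds. In each, at most one probe is selected, and the selection and $\xi_t^i$ are fresh random draws. The expected charge to $v$ is thus at most
\[
L^D\sqrt{s_j}\;\Prob(v\text{ is ever active}).
\]
An active cell other than the root has credit at least $2DL^D\sqrt{s_j}$, and all credits sum to at most $DP$. It follows that $\E S\le L^D\sqrt n+\E P/2$. By~\eqref{eq:balance},
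\begin{equation}\label{eq:net}
\gamma_i(R^{i-1}-R^i)\ge\tfrac12\E P-L^D\sqrt n .
\end{equation}

\textbf{Step 3: Regret creates chances to win.} Let $X_e(t)$ be the sum of the outcomes of all trials of $e$ up to round $t$. Its increments lie in $\{-1,0,1\}$. Call round $t$ \emph{golden} for $e$ if $X_e(t)=X_e(t-1)+1$ and $X_e(t')\ge X_e(t)$ for all $t'\in[t,n]$.

For each integer $k$ with $0\le k<X_e(n)$, the last passage from $k$ to $k+1$ is golden. So $e$ has at least $X_e(n)$ golden rounds. Let $\mu\le n$ be the total number of golden rounds of the probes of $\cC$. By (ii), (iii), and the independence of $e_t^i$ from $a_t^{i-1}$,
\begin{equation}\label{eq:gold}
\E\mu\ge\sum_{\text{probes }e\in\cC}\E X_e(n)=\frac{\gamma_i}{Q}R^{i-1}.
\end{equation}

We will use the following fact.
\begin{quote}
$(\ast)$ If a probe with prize $h$ is on in one of its golden rounds, then it wins a prize between that round and the $(h-1)$th golden round after it, provided the latter exists.
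\end{quote}
Indeed, its balance is non-negative before the golden round $t$. While the run lasts, its balance at $t'\ge t$ is at least $X_e(t')-X_e(t-1)\ge1$, so the run cannot fail. Moreover, $X_e$ rises by at least one from each golden round to the next.

Let $\cG$ be the $\sigma$-field generated by all $(i_t,\sigma_t,V_t,e_t^i)$ and all the randomness of layers below $i$. Those layers never use the state or proposals of layer $i$, and the sequence is fixed. Hence $\cG$ determines all golden rounds. The coins $\xi_t^i$ and the multipliers of layer $i$ are independent of $\cG$.

\textbf{Step 4: Chances become prizes.} In this step, children and descendants are taken within $\cC$. For $w\in\cC$, let $\mu_w[\tau,\tau']$ count the golden rounds in $[\tau,\tau']$ of the probes at or below $w$. Let $P_w[\tau,\tau']$ be the total value of the prizes these probes win in that interval. Define an allowance $A_w$ from the bottom up. For a probe, $A_w$ is its prize. For a cell of depth $j$,
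\begin{equation}\label{eq:A}
A_w=\sum_{u\text{ child of }w}(2A_u+3h_j).
\end{equation}
Also put $K_j=L^{D+1-j}$.

\begin{lemma}\label{lem:key}
Given $\cG$, the following holds with probability at least $1-1/n$. For every $w\in\cC$ of depth $j\ge1$, every strict ancestor $v$ of $w$, and all $\tau\le\tau'$ such that $v$ is active at the start of round $\tau$,
\begin{equation}\label{eq:key}
P_w[\tau,\tau']\ge\tfrac12\mu_w[\tau,\tau']-A_w-\frac{K_j}{r_{v,w}} .
\end{equation}
\end{lemma}
\begin{proof}
We list some likely events and then argue deterministically. None of the events refers to the states of layer $i$.

\emph{Events for probes.} For a probe $w$ and an ancestor $v$, require that every $\lceil L/r_{v,w}\rceil$ consecutive golden rounds of $w$ include a round with $\xi_t^i\le r_{v,w}$. Given $\cG$ and the multipliers, this fails with probability at most $e^{-L}$ for each choice of the first of these rounds.

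\emph{Events for cells.} Fix a cell $w$ of depth $j\ge1$, a strict ancestor $v$, and a round $\tau$. For each child $u$ of $w$, put
\[
y_u(t)=\frac{r_{v,w}}{K_{j+1}}\Big(\tfrac12\mu_u[\tau,t]-A_u-h_j\Big).
\]
Let $\tau_1$ be the first $t\ge\tau$ with $\sum_uy_u(t)\ge L$, or $\infty$ if there is none. If $\tau_1<\infty$, require that
\begin{equation}\label{eq:hit}
1/m_{v,u}\le y_u(\tau_1)\quad\text{for some child }u .
\end{equation}
The time $\tau_1$ and the numbers $y_u(\tau_1)$ depend only on $\cG$ and $r_{v,w}$. They are therefore independent of the children's multipliers $m_{v,u}$. If some $y_u(\tau_1)\ge1$, then~\eqref{eq:hit} is certain. Otherwise child $u$ satisfies it with probability at least $y_u(\tau_1)-1/n$. There are at most $n$ children, so~\eqref{eq:hit} fails with probability at most $e^{1-L}$.

There are at most $Dn$ choices of $w$, $D$ choices of $v$, and $n$ choices of a round. All the events thus hold except with probability $D^2n^2e^{1-L}\le1/n$. Assume that they hold. We prove~\eqref{eq:key} from the bottom up.

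\emph{Probes.} Let $w$ be a probe of depth $j$, with prize $h=h_{j-1}=A_w$. Put
\[
k=\lceil L/r_{v,w}\rceil+h-1\le K_j/r_{v,w}+A_w .
\]
If $\mu_w[\tau,\tau']<k$, the right side of~\eqref{eq:key} is negative. Otherwise, by $(\ast)$, the probe wins a prize by the $k$th golden round of the interval. Its parent is active from then on and offers a rate $r\ge s_{j-1}^{-1/2}$, for which $\lceil L/r\rceil\le h$. By $(\ast)$ again, each further block of $2h$ golden rounds yields another prize. Hence
\[
P_w[\tau,\tau']\ge h+h\Big\lfloor\frac{\mu_w[\tau,\tau']-k}{2h}\Big\rfloor\ge\frac{\mu_w[\tau,\tau']-k}2,
\]
which implies~\eqref{eq:key}.

\emph{Cells.} Let $w$ be a cell of depth $j$, and take $\tau_1$ as above. Each round is golden for at most one probe, and $LK_{j+1}=K_j$. By the minimality of $\tau_1$, every round $t\in[\tau,\tau_1]$ satisfies
\begin{equation}\label{eq:before}
\tfrac12\mu_w[\tau,t]\le\sum_u(A_u+h_j)+\frac{K_j}{r_{v,w}}+\tfrac12 .
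\end{equation}
If $\tau'\le\tau_1$, this makes the right side of~\eqref{eq:key} non-positive.

Suppose $\tau'>\tau_1$, and let $u$ satisfy~\eqref{eq:hit}. Since $r_{v,u}=r_{v,w}m_{v,u}$, that condition says
\[
K_{j+1}/r_{v,u}\le\tfrac12\mu_u[\tau,\tau_1]-A_u-h_j .
\]
The induction hypothesis for $u$ gives $P_u[\tau,\tau_1]\ge h_j$. These prizes are credited to $w$, so $w$ is active at the start of round $\tau_1+1$.

Now apply the induction hypothesis to \emph{every} child $u$, with $w$ as the active ancestor. Since $K_{j+1}/r_{w,u}\le L^D\sqrt{s_j}\le h_j$, we get
\begin{equation}\label{eq:after}
P_w[\tau_1+1,\tau']\ge\tfrac12\mu_w[\tau_1+1,\tau']-\sum_u(A_u+h_j).
\end{equation}
Combining~\eqref{eq:before} at $t=\tau_1$ with~\eqref{eq:after} and~\eqref{eq:A} proves~\eqref{eq:key}.
\end{proof}

The root is active from round $1$. Applying Lemma~\ref{lem:key} to its children, as in~\eqref{eq:after}, gives $P\ge\mu/2-A_{\rm root}$ with probability at least $1-1/n$. As $P\ge0$ and $\mu\le n$ always,
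\begin{equation}\label{eq:P}
\E P\ge\tfrac12\E\mu-A_{\rm root}-\tfrac12 .
\end{equation}
When~\eqref{eq:A} is unrolled, each member of depth $j+1$ contributes at most $5\cdot2^jh_j$ to $A_{\rm root}$. Using $h_j\le3DL^D\sqrt{s_j}$, we obtain
\begin{equation}\label{eq:Aroot}
A_{\rm root}\le8D(2L)^D\|\cC\|.
\end{equation}

\textbf{Step 5: Combining the layers.} Put $\Delta=6D(2L)^D\|\cC\|$. Equations~\eqref{eq:net}, \eqref{eq:gold}, \eqref{eq:P} and~\eqref{eq:Aroot} give
\[
\gamma_i(R^{i-1}-R^i)\ge\frac{\gamma_i}{4Q}R^{i-1}-\Delta .
\]
Since $1/(4Q)=2\omega$ and $\gamma_i=(1+\omega)\gamma_{i-1}$, this is
\[
\gamma_iR^i\le(1-2\omega)(1+\omega)\,\gamma_{i-1}R^{i-1}+\Delta .
\]
The coefficient lies in $[0,1-\omega]$, and $\gamma_0R^0\le1$. By induction, $\gamma_iR^i\le\Delta/\omega$ for all $i$. The pair $(i_t,\sigma_t)$ is independent of the proposals in round $t$, so
\[
R_n(f)=\sum_{i=1}^M\gamma_i(R^i+R^{i-1})\le\frac{3M\Delta}{\omega}=24MQ\Delta .
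\]
Substitute~\eqref{eq:cover}. Since $\ell\ge2$, each of $M$, $Q$, $D$, $(2L)^D$, $\kappa^D$ and $1+\log_2n$ is at most $\ell^{CdD}$. The theorem follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:react}}\label{app:react}
Divide time into $N$ phases, and each phase into $N$ blocks of $N$ rounds. Throughout block $i$ of phase $k$, set
\[
p_t=\frac{(N-k)N+i}{N^2},\qquad \beta_t=\frac23+\frac{(N-k+1)N-i}{12N^2}.
\]
The blocks of one phase form a staircase, and later phases are strictly smaller in both coordinates. A staircase with two or more non-empty rectangles thus contains samples of one phase only. It has at most $N$ non-empty rectangles and $N^2$ samples. Hence $\Gamma=N^{3/2}=\sqrt n$.

Let $o_k$ be the algorithm's expected number of offloads in phase $k$ when all labels are independent fair bits. Each offload then loses at least $1/6$ in expectation. If $o_k>N/16$ for every $k$, the regret against never offloading is at least $N^2/96$.

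Otherwise choose $k$ with $o_k\le N/16$, and generate labels as follows.
\begin{itemize}
\item Before phase $k$, use independent fair bits.
\item In each block of phase $k$, draw a fair bit and repeat it as the label. Replace it by a fresh fair bit after every offload.
\item After phase $k$, use independent labels with mean $\beta_t$.
\end{itemize}
Up to the end of phase $k$, the algorithm observes only independent fair bits. It therefore makes $o_k$ offloads in that phase on average. Over the whole sequence, its expected saving relative to never offloading is at most zero.

Let $f$ offload all later phases, together with the blocks of phase $k$ whose initial bit is $1$. This is a rule of the form~\eqref{eq:curve}. The later phases save zero in expectation. A chosen block saves at least $N/4$ if the algorithm never offloads in it, and at least $N/4-N$ in any case. The expected saving of $f$ is thus at least
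\[
\frac N2\cdot\frac N4-No_k\ge\frac{N^2}{16}.
\]
By averaging, the regret is at least $N^2/16$ for some fixed choice of the initial bits, and this choice also fixes $f$. \hfill$\square$

\end{document}
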